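# On the Entropy of Noisy Edge Observations: A Percolation Law for Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard model of structured prediction hides a binary label at each node of a graph and reports the product of the labels across each edge, flipped with probability $p$. Fano's inequality for this model depends on the entropy deficit of the observations, which is their divergence from pure noise. We determine this deficit on every graph and at every noise level, up to a universal constant factor. It is the expected number of independent cycles that remain when each edge is kept with probability $(1-2p)^2$. No slack is needed in this probability, so the law holds at and near every phase transition. We also obtain a necessary and sufficient condition for detection on arbitrary graphs: the observations can be told from noise with vanishing error exactly when this expected number diverges. Both results extend to noisy node observations.

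## 1 Introduction

In structured prediction, many labels are inferred jointly from evidence about their relations. Globerson et al. (2015) proposed a simple model of this task, in which the relations are the edges of a known graph and each edge gives a noisy report of whether its two labels agree. The same model is studied as the censored block model (Abbe et al., 2014) and as recovery from pairwise measurements (Chen et al., 2016).

Lee, Bello and Honorio (2021) derived limits of exact inference in this model from Fano's inequality. The only term of that inequality without a simple formula is the entropy of the observations. They bounded it through a spanning tree and the Cheeger constant, and remarked that the bound should be improvable. The entropy also matters beyond Fano's inequality. Its deficit from the maximum measures how far the observations predict one another, and so how much the graph structure contributes.

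Precise results are known for special graphs. On complete graphs and sparse random graphs, the observations become reliably distinguishable from noise at the Kesten–Stigum threshold (Aizenman et al., 1987; Lelarge et al., 2015; Mossel et al., 2015; El Alaoui et al., 2020).

For general graphs, the available tools compare noise with erasure:

- Information percolation bounds the deficit from above by the cycle rank of bond percolation at rate $(1-2p)^2$ (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2019; see also Samorodnitsky, 2016).
- Comparison with the erasure channel of equal capacity bounds it from below by the cycle rank at a smaller rate, about $0.72(1-2p)^2$ when $p$ is near $1/2$ (Şaşoğlu, 2011).
- A recent inequality for linear codes (arXiv:2612.21208) bounds the conditional entropy of the labels from above. It therefore gives another upper bound on the deficit.

A phase transition can lie between the two percolation rates. The upper and lower bounds can then differ by a factor proportional to the number of nodes.

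Our main contribution is to close this gap. The upper bound at rate $(1-2p)^2$ is tight up to a universal constant, with no assumption on degrees, girth, expansion or noise. The same quantity decides whether hidden labels can be detected at all.

Section 2 sets up the problem. Section 3 treats edge observations, and Section 4 adds node observations. Section 5 concludes. The proofs of the theorems are in the appendix.

## 2 Preliminaries

### 2.1 Inference Problem

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite graph with $n$ nodes. Parallel edges are allowed and loops are not. The labels $y^*\in\{-1,1\}^{\mathcal V}$ are uniform. For each edge $e=ij$ we observe
$$X_e=y_i^*y_j^*\xi_e,$$
where the signs $\xi_e$ are independent and $\mathbb P(\xi_e=-1)=p_e\in[0,\tfrac12]$. The noise may vary from edge to edge. Put
$$\delta_e=1-2p_e,\qquad \pi_e=\delta_e^2 .$$

Let $P$ be the law of $X$, let $U$ be the uniform law on $\{-1,1\}^{\mathcal E}$, and let $Z=dP/dU$. The *entropy deficit* is
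$$D(\mathcal G)=|\mathcal E|\log 2-H(X)=\mathbb E_P\log Z .$$

### 2.2 Graph Terminology

The *cycle rank* of an edge set $\omega$ is
$$\operatorname{cyc}(\omega)=|\omega|-n+\#\{\text{components of }(\mathcal V,\omega)\}.$$
It is the least number of edges whose removal leaves a forest.

From now on, $\omega$ contains each edge $e$ independently with probability $\pi_e$, and its edges are called *open*. Define
$$\Psi(\mathcal G)=\mathbb E\operatorname{cyc}(\omega).$$

### 2.3 Other Notation

Logarithms are natural, $H^*$ is the binary entropy function, and $\mathrm{TV}$ is total variation distance. For a set or sequence $F$ of edges, $\pi(F)=\prod_{e\in F}\pi_e$. We write $f\asymp g$ when each is at most a universal constant times the other.

## 3 Regime I: Edge Observations Only

### 3.1 Entropy and the Minimax Lower Bound

**Theorem 1.** *There is a universal constant $c>0$ such that, for every graph and all noise levels,*
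$$c\,\Psi(\mathcal G)\le D(\mathcal G)\le(\log2)\,\Psi(\mathcal G).$$

The lower bound is the new part. It identifies the order of the best correction that an entropy estimate can add to the Fano bound of Lee et al. (2021).

**Corollary 1 (Fano Bound).** *Let $p_e=p$ for all $e$. Fano's lower bound on the minimax error, evaluated with the exact mutual information, equals*
$$\frac{n-1}{n}-\frac{|\mathcal E|}{n}\Big(1-\frac{H^*(p)}{\log 2}\Big)+\Delta,\qquad\text{where }\Delta\asymp\frac{\Psi(\mathcal G)}n .$$

*Proof.* The bound is $1-(I(y^*;X)+\log2)/(n\log2)$, and $I(y^*;X)=|\mathcal E|(\log2-H^*(p))-D$. ∎

**Remark 1.** Lee et al. noticed that their correction grows with the Cheeger constant. The true correction does grow when edges are added, but expansion does not govern it. If two copies of a graph are joined by one edge, the Cheeger constant falls to at most $1/n$, while $\Psi$ per node is unchanged.

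**Tightness of Information Percolation.** Order the edges arbitrarily. For $e=ij$, let $m_e$ be the posterior mean of $y_i^*y_j^*$ given the earlier observations. Let $\rho_e$ be the probability that earlier open edges join $i$ to $j$. Information percolation states that $\mathbb E m_e^2\le\rho_e$. By Theorem 1 and equation (1) of the appendix,
$$\sum_e\pi_e\,\mathbb E m_e^2\asymp\sum_e\pi_e\,\rho_e .$$
So the bound is tight on average, along every ordering of every graph.

**Remark 2.** Theorem 1 uses the fact that observations are pairwise. Suppose we observe $N$ uniformly random parities of the labels, with $n/N$ fixed strictly between $1-H^*(p)/\log2$ and $\delta^2$. The standard random coding argument gives a deficit of $o(N)$. Yet the parities kept at rate $\delta^2$ have $\Omega(N)$ linear dependencies.

### 3.2 Likelihood Ratio Test

The lower bound also holds with high probability.

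**Theorem 2.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, whenever $\Psi=\Psi(\mathcal G)\ge1/c_\varepsilon$,*
$$P(\log Z\ge c_\varepsilon\Psi)\ge1-\varepsilon,\qquad U(\log Z\ge c_\varepsilon\Psi)\le e^{-c_\varepsilon\Psi}.$$

**Corollary 2 (Necessary and Sufficient Condition).** *Along any sequence of graphs and noise levels,*
$$\mathrm{TV}(P,U)\to1\iff\Psi\to\infty,\qquad\quad \mathrm{TV}(P,U)\to0\iff\Psi\to0 .$$

*Proof.* If $\Psi\to\infty$, apply Theorem 2. If $\Psi$ is bounded along a subsequence, so is $D$, and the Bretagnolle–Huber inequality gives $1-\mathrm{TV}\ge e^{-D}/2$.

If $\Psi\to0$, apply Pinsker's inequality. Suppose instead that $\Psi\ge\psi>0$ along a subsequence. By Theorem 2, some number $N=N(\psi)$ of disjoint copies of the graph has total variation at least $1/2$. One copy then has total variation at least $1/(2N)$. ∎

### 3.3 Illustration

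The table gives the order of the deficit for uniform noise.

| Graph | Signal | Order of $D$ |
|---|---|---|
| Tree | any | $0$ |
| Cycle | any | $\delta^{2n}$ |
| Square grid | any | $n\delta^8$ |
| Complete graph | $\delta^2=(1-\epsilon)/n$, $0<\epsilon\le\frac12$ | $\log\min\{1/\epsilon,n\}$ |
| Complete graph | $\delta^2=(1+\epsilon)/n$, $0\le\epsilon\le\frac12$ | $\log n+n\epsilon^3$ |

The last two rows follow by integrating the connection probability in $G(n,\pi)$, using the known order of the mean cluster size (Janson and Luczak, 2008). They show that Theorem 1 is valid through the critical window. They also show that it fails if the rate $\delta^2$ is multiplied by any constant other than one.

## 4 Regime II: Edge and Node Observations

Suppose that each label $y_i^*$ is also observed, flipped with probability $q_i$. Let $\mathcal G^\circ$ be $\mathcal G$ with one extra node, joined to each $i$ by an edge of noise $q_i$. Multiplying all labels by the label of the extra node shows that the joint observations have the law of the edge observations on $\mathcal G^\circ$. This gives the following.

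**Corollary 3.** *The joint observations have entropy deficit $\asymp\Psi(\mathcal G^\circ)$. Theorem 2 and Corollary 2 hold for them with $\Psi(\mathcal G^\circ)$ in place of $\Psi$.*

## 5 Concluding Remarks

One percolation statistic determines both the order of the entropy deficit and the limit of detection, on every graph and in both regimes. The constant that our proof gives is very small, and its best value is open. Our tests are also not computationally efficient. It would be interesting to know whether polynomial time suffices whenever $\Psi\to\infty$.

## References

- E. Abbe, A. Bandeira, A. Bracher and A. Singer. Decoding binary node labels from censored edge measurements. *IEEE Trans. Netw. Sci. Eng.*, 2014.
- E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.*, 2020.
- E. Abbe, L. Massoulié, A. Montanari, A. Sly and N. Srivastava. Group synchronization on grids. *Math. Stat. Learn.*, 2018.
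- M. Aizenman, J. Lebowitz and D. Ruelle. Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Comm. Math. Phys.*, 1987.
- Y. Chen, C. Suh and A. Goldsmith. Information recovery from pairwise measurements. *IEEE Trans. Inf. Theory*, 2016.
- A. El Alaoui, F. Krzakala and M. Jordan. Fundamental limits of detection in the spiked Wigner model. *Ann. Statist.*, 2020.
- W. Evans, C. Kenyon, Y. Peres and L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.
- A. Globerson, T. Roughgarden, D. Sontag and C. Yildirim. How hard is inference for structured prediction? *ICML*, 2015.
- G. Grimmett. *Percolation*, 2nd edition. Springer, 1999.
- S. Janson and M. Luczak. Susceptibility in subcritical random graphs. *J. Math. Phys.*, 2008.
- H. Lee, K. Bello and J. Honorio. On the fundamental limits of exact inference in structured prediction. arXiv:2102.08895, 2021.
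- M. Lelarge, L. Massoulié and J. Xu. Reconstruction in the labelled stochastic block model. *IEEE Trans. Netw. Sci. Eng.*, 2015.
- R. Lyons. Random walks, capacity and percolation on trees. *Ann. Probab.*, 1992.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.
- Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.*, 2019.
- A. Samorodnitsky. On the entropy of a noisy function. *IEEE Trans. Inf. Theory*, 2016.
- E. Şaşoğlu. *Polar Coding Theorems for Discrete Systems*. PhD thesis, EPFL, 2011.
- A sharp Bhattacharyya entropy inequality for binary linear codes. arXiv:2612.21208, 2026.

## A Supplementary Material

We bound $\Psi$ by two quantities. The first, $\Lambda$, counts cycles with few chords. The second, $T$, counts points where three long arms meet.

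If $\Lambda$ is not much smaller than $T$, a signed cycle count detects the labels. Otherwise the graph is tree-like near typical meeting points. We then add weak node observations and predict held-out edges along paths that end at them. These observations account for only a small part of the resulting gain.

Several ideas are borrowed. Signed cycle counts go back to Aizenman et al. (1987), and path estimators to Evans et al. (2000) and Abbe et al. (2018). The weights of Lemma 3 are a form of Lyons's (1992) capacity estimate. Perturbation by side information follows Montanari (2008).

### A.1 Preliminaries

We use two known results.

**Fact 1** (Harris and BK inequalities; Grimmett, 1999). *For increasing events $E,F$ of $\omega$, we have $\mathbb P(E\cap F)\ge\mathbb P(E)\mathbb P(F)$. The probability that they occur on disjoint sets of open edges is at most $\mathbb P(E)\mathbb P(F)$.*

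**Fact 2** (Abbe and Boix-Adserà, 2020). *For any nodes $i,j$, we have $\mathbb E\big[\mathbb E[y_i^*y_j^*\mid X]^2\big]\le\mathbb P(i\leftrightarrow j\text{ in }\omega)$.*

Add an edge $e=ij$ to $\mathcal G$, and let $m_e=\mathbb E[y_i^*y_j^*\mid X]$. Given $X$, the new observation has mean $\delta_em_e$. Since $x^2/2\le\log2-H^*(\frac{1+x}2)\le x^2\log2$,
$$\tfrac12\pi_e\mathbb Em_e^2\le D(\mathcal G+e)-D(\mathcal G)\le(\log2)\pi_e\mathbb Em_e^2\le(\log2)\pi_e\mathbb P(i\leftrightarrow j).\tag{1}$$
Also $\Psi(\mathcal G+e)-\Psi(\mathcal G)=\pi_e\mathbb P(i\leftrightarrow j)$. Summing over edges proves the upper bound in Theorem 1.

**Reduction.** Delete the edges with $\pi_e=0$. Replace each node of degree $d\ge1$ by a path of $d$ nodes with noiseless edges, and attach one original edge to each of these nodes.

This preserves $\Psi$. The new observations are uniform and reveal the relative labels within each path. After adjusting the old observations by these known signs, we recover the original model together with independent uniform signs. So the law of $Z$ is also preserved.

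Hence **we assume that $\mathcal G$ is simple and has maximum degree at most 3.**

A *witness of size $m$ with constants $(M,M')$* is a pair of functions $Y$ and $W\ge0$, of the observations and of independent auxiliary randomness, such that
$$\mathbb E_Ue^{\theta Y-\theta^2W/2}\le1\ \ \text{for all }\theta>0,$$
$$\mathbb E_PY=m,\qquad\mathbb E_PW\le Mm,\qquad\operatorname{Var}_PY\le M'm .$$

**Lemma 1.** *If such a witness exists with $m>0$, then $D\ge m/(2M)$. Moreover, for every $\varepsilon>0$,*
$$P\Big(\log Z<\frac{\varepsilon m}{16M}\Big)\le\varepsilon+\frac{4M'}m+e^{-\varepsilon m/(16M)} .$$

*Proof.* Let $F=\theta Y-\theta^2W/2$. Then $\mathbb E_P[e^F/Z]\le1$. Jensen's inequality with $\theta=1/M$ gives the first claim.

For the second, take $\theta=\varepsilon/(2M)$. Except with probability $\varepsilon+4M'/m$, we have $W\le Mm/\varepsilon$ and $Y\ge m/2$, so $F\ge\varepsilon m/(8M)$. Finally, $P(\log Z<F-x)\le e^{-x}$ by Markov's inequality. ∎

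For a cycle $\lambda$, put $\zeta_\lambda=\prod_{e\in\lambda}\delta_eX_e$. Under $P$ the labels cancel, and $\zeta_\lambda=\prod_{e\in\lambda}\delta_e\xi_e$. Therefore
$$\mathbb E_P\zeta_\lambda=\pi(\lambda),\qquad\mathbb E_P\zeta_\lambda\zeta_{\lambda'}=\pi(\lambda\cup\lambda'),\tag{2}$$
and edge-disjoint cycles give independent variables.

### A.2 Chords

Paths are self-avoiding. Let $\Gamma$ be a path or a cycle.

- A *link* of $\Gamma$ is a path whose two ends are distinct nodes of $\Gamma$ and whose first and last edges are not in $\Gamma$.
- A *chord* is a link with no interior node on $\Gamma$.
- $\nu(\Gamma)$ is the largest number of edge-disjoint open chords, and $\mu(\Gamma)=\mathbb E\nu(\Gamma)$.

The variable $\nu(\Gamma)$ does not depend on the states of the edges of $\Gamma$. We record three properties.

**(C1)** If $\gamma$ is a subpath of a path $\Gamma$, then $\nu(\gamma)\le\nu(\Gamma)$. If $\Gamma$ is a cycle, then $\nu(\gamma)\le\nu(\Gamma)+1$. Indeed, each chord of $\gamma$ that is not contained in $\Gamma$ contains a chord of $\Gamma$.

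**(C2)** A single edge has $\nu\le2$. Extending a path by one edge raises $\nu$ by at most 2, since at most two edge-disjoint chords end at the new node. Closing a path into a cycle with one edge does not raise $\nu$.

**(C3)** By the BK inequality, $\mathbb E\binom\nu r=\sum_{j_1,\dots,j_r\ge1}\mathbb P(\nu\ge j_1+\dots+j_r)\le\mu^r$.

For a chord $\sigma$ of a path $\Gamma$, let $\lambda_\sigma$ be the unique cycle in $\Gamma\cup\sigma$.

**Lemma 2.**

*(a) At most $2^{7j}$ open paths $\sigma$ with $\nu(\sigma)\le j$ have a given first directed edge and a given last node.*

*(b) At most $49\cdot2^{7j}\nu(\Gamma)^2$ open links $\sigma$ of $\Gamma$ have $\nu(\sigma)\le j$.*

*(c) For each $x\ge1$ there is $C(x)$ with the following property. If $\mu(\Gamma)\le x$, then $\sum\pi(\sigma)\le C(x)$, where the sum is over chords with $\mu(\sigma)\le x$. If $\Gamma$ is a path, then also $\sum\pi(\sigma)\mu(\lambda_\sigma)\le C(x)$.*

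*Proof.* A *port* is a node of $\Gamma$ together with an incident edge outside $\Gamma$. It is *active* if an open chord starts with it. We first show that at most $7\nu(\Gamma)$ ports are active.

Take the open edges outside $\Gamma$, and split the nodes of $\Gamma$ so that each port is a leaf. In a component with $t$ ports, $\lfloor t/2\rfloor$ disjoint pairs of ports can be joined by edge-disjoint paths. To see this, take a pairing of least total length in a spanning tree. At most two pairs consist of ports at the same node. So a component with an active port has at least $\max\{1,\lfloor t/2\rfloor-2\}\ge t/7$ edge-disjoint chords.

(a) Arrange the paths in their binary prefix tree. If another of them leaves $\sigma$, it must return to $\sigma$, so it leaves by an active port of $\sigma$. Each leaf therefore has at most $7j$ branchings above it.

(b) Both end ports of an open link are active. Apply (a).

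(c) By Markov's inequality, $\mathbb P(\nu(\sigma)\le2x)\ge1/2$, independently of whether $\sigma$ is open. The first claim follows from (b) and (C3).

For the second claim, suppose that $\sigma$ is open. Let $\Gamma'$ be the arc of $\Gamma$ between its ends. A chord of $\lambda_\sigma$ is a chord of $\sigma$, or a chord of $\Gamma'$, or it joins their interiors.

Take edge-disjoint open chords of the third kind, order them along $\sigma$, and pair consecutive ones. Joining each pair through $\sigma$ gives edge-disjoint open chords of $\Gamma'$. Hence
$$\nu(\lambda_\sigma)\le\nu(\sigma)+3\nu(\Gamma)+1 .$$

By the first claim we may restrict to $\mu(\lambda_\sigma)\ge1$. Then $\mathbb E\nu(\lambda_\sigma)^2\le3\mu(\lambda_\sigma)^2$ by (C3). The Paley–Zygmund inequality gives $\nu(\lambda_\sigma)\ge\mu(\lambda_\sigma)/2$ with probability at least $1/12$. With $j=24x$, we have $\mathbb P(\nu(\sigma)>j)\le1/24$. Thus
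$$\pi(\sigma)\mu(\lambda_\sigma)\le48\,\mathbb E\big[\nu(\lambda_\sigma);\ \sigma\text{ open},\ \nu(\sigma)\le j\big].$$
By (b), the sum over $\sigma$ is at most $48\cdot49\cdot2^{7j}\,\mathbb E[\nu(\Gamma)^2(j+3\nu(\Gamma)+1)]$. This is bounded by (C3). ∎

### A.3 The Tree of Walks

All walks are non-backtracking. The walks that start with a directed edge $\vec e$ form a tree $\mathbb T(\vec e)$, in which each walk has at most two children.

In this tree, declare each walk open independently, with the probability $\pi_f$ of its last edge $f$. A walk is *present* if it and all its prefixes are open. For a finite family $\mathcal S$ of walks starting with $\vec e$, let $t(\mathcal S)$ be the probability that some member is present.

**Lemma 3.**

*(a) If no member of $\mathcal S$ repeats an edge, then the probability that some member is open in $\omega$ is at most $t(\mathcal S)$.*

*(b) If $\mathcal S$ is prefix-free, there are weights $f(\gamma)\ge0$ with $\sum_{\gamma\in\mathcal S}f(\gamma)\pi(\gamma)=t(\mathcal S)$ and*
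$$\sum_{\gamma\in\mathcal S}f(\gamma)\frac{\pi(\gamma)}{\pi(\gamma\wedge\rho)}\le2$$
*for every walk $\rho$ starting with $\vec e$. Here $\gamma\wedge\rho$ is the longest common prefix.*

*Proof.* We use induction on the maximum length. Both parts are clear if $\mathcal S$ is empty or contains the one-edge walk. Otherwise remove the first edge. This leaves two families with values $t_1,t_2$, and $t(\mathcal S)=\pi_e(t_1+t_2-t_1t_2)$.

Part (a) follows from the Harris inequality.

For (b), multiply the weights of the two families by $1-t_2/2$ and $1-t_1/2$ respectively. The total is then $t(\mathcal S)$. If $\rho$ continues into the first branch, the displayed sum is at most $2(1-t_2/2)+t_2=2$. The second branch is symmetric. If $\rho$ has one edge, the sum is at most 1. ∎

**Parameters.** Let $R\ge100$ be an integer, to be chosen in Section A.7. Put
$$K_1=200R,\quad K=4800R,\quad B=4K+6,\quad S=202K_1+806,\quad\eta=\frac1{2S^2}.$$
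The symbol $C_R$ denotes constants that depend only on $R$.

A walk is *bad* if it repeats a node, or if it is a path with $\mu>B$. By (C1), a walk with a bad subwalk is bad. A bad walk is *minimal* if it has no bad proper prefix. There are finitely many minimal bad walks, and none repeats an edge.

Let $a(\vec e)$ be the probability that $\mathbb T(\vec e)$ has a present bad walk. At each node $v$, let $a_1\ge a_2\ge a_3$ be the values of the three outgoing edges, with value 0 for a missing edge. Define
$$T=\sum_v a_1a_2a_3 .$$

When a walk or cycle passes through a node $z$, its *side value* $s_z$ is the value of the third outgoing edge there. Taking the sum and product over these passages, put
$$k(\gamma)=\sum s_z,\qquad r(\gamma)=\prod(1-s_z/2)\ge e^{-k(\gamma)} .$$

Let $\alpha(\vec e)$ be the product of the values of the other two edges leaving the tail of $\vec e$. Let $\beta(\gamma)$ be the product of the values of the two edges that can extend $\gamma$. Note that $\sum_{\vec e}\alpha(\vec e)a(\vec e)=3T$.

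A member of $\mathbb T(\vec e)$ with last edge $\vec f$ is the root of a copy of $\mathbb T(\vec f)$. Call it *alive* if this copy has a present bad walk. An open member with an alive child is alive. So, if $\vec f,\vec f'$ are the edges extending $\vec e$,
$$a(\vec e)\ge\pi_e\big(a(\vec f)+a(\vec f')-a(\vec f)a(\vec f')\big).\tag{3}$$
A *fork* is a present walk with two alive children.

**Lemma 4.** *Let $x\ge4$. The probability that $\mathbb T(\vec e)$ has a present walk with $k\ge x$ is at most $3a(\vec e)$. The probability that it has such a walk and no fork is at most $24a(\vec e)/x$.*

*Proof.* Label the children left and right. A walk with $k\ge x$ collects at least $x/2$ from its left siblings or from its right siblings. We bound the second case and multiply by two.

Search depth-first to depth $N$, left child first. Stop at the first present walk whose right siblings have total value at least $x/2$. The subtrees of these siblings have not been examined. So, given the search, the number $J$ of alive ones is a sum of independent indicators with mean at least $x/2$.

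If $J\ge1$, the root is alive. Hence the search succeeds with probability at most $a(\vec e)/(1-e^{-2})\le\frac32a(\vec e)$. If $J\ge2$, there is a fork, and Chebyshev's inequality gives $\mathbb P(J\le1)\le8/x$. Let $N\to\infty$. ∎

**The walker.** Condition the root to be alive. A walker starts there and repeatedly moves to an alive child. It tosses a fair coin at a fork, and it stops if no child is alive.

Before conditioning, the probability that it follows $e_1,\dots,e_l$ with a prescribed set of forks is
$$\pi_{e_1}\cdots\pi_{e_{l-1}}\,a(\vec e_l)\prod_{\text{forks}}\frac{s_z}2\prod_{\text{other passages}}(1-s_z).\tag{4}$$
So the walker is a Markov chain on directed edges. Given a step with side value $s$, that step is a fork with probability
$$\frac{s/2}{1-s/2}\in[s/2,\,s].\tag{5}$$

The probability that the walker follows $\gamma$ and meets a fork at its end is $\pi(\gamma)r(\gamma)\beta(\gamma)/a(\vec e)$. The steps begun while $k\le x$ have total side value at most $x+1$. Counting the forks among them with (5) gives
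$$\sum_{\gamma\in\mathbb T(\vec e):\,k(\gamma)\le x}\pi(\gamma)r(\gamma)\beta(\gamma)\le(x+1)\,a(\vec e).\tag{6}$$

### A.4 Good Cycles

A path is *tame* if $\mu\le B$ and $k<K$. Subpaths of tame paths are tame. Let $b(\gamma)$ be the sum of $\pi(\sigma)$ over the tame chords $\sigma$ of $\gamma$.

Put $B'=\max\{B,\,2C(B+2)/\eta\}$, with $C(\cdot)$ from Lemma 2. A cycle is *good* if $\mu\le B'$ and $k\le2K+2$. Define
$$\Lambda=\sum_{\lambda\text{ good}}\pi(\lambda).$$

**Lemma 5.** *There is a witness of size $\Lambda$ with constants $(C_R,C_R)$.*

*Proof.* Order the edges. Let $Y_e$ be the sum of $\zeta_\lambda$ over the good cycles whose last edge is $e$. Put $Y=\sum Y_e$ and $W=\sum Y_e^2$.

Under $U$, each $Y_e$ is a fresh uniform sign times a function of earlier observations. The exponential condition follows from $\cosh x\le e^{x^2/2}$. By (2), $\mathbb E_PY=\Lambda$.

Both $\mathbb E_PW$ and $\operatorname{Var}_PY$ are at most $\sum\pi(\lambda)\pi(\lambda'\setminus\lambda)$, summed over good cycles $\lambda,\lambda'$ that share an edge.

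Fix $\lambda$. Then $\lambda'\setminus\lambda$ is a union of edge-disjoint chords of $\lambda$, each with $\mu\le B'+1$ by (C1). A set of chords determines at most two cycles $\lambda'$, by the parity of the degrees along $\lambda$. So Lemma 2(c) gives $\sum_{\lambda'}\pi(\lambda'\setminus\lambda)\le2e^{C(B'+1)}$. ∎

**Lemma 6.** *Let $\gamma$ be a path with $\mu(\gamma)\le B+2$ and $k(\gamma)<K$. Give each chord $\sigma$ the weight $\pi(\sigma)$.*

*(a) The tame chords for which $\lambda_\sigma$ is not good have total weight at most $\eta/2$.*

*(b) If $\mu(\gamma)>B$, the tame chords with both ends interior to $\gamma$ and $\lambda_\sigma$ good have total weight at least 1.*

*Proof.* (a) For tame $\sigma$ we have $k(\lambda_\sigma)\le2K+2$. So the cycle can fail to be good only if $\mu(\lambda_\sigma)>B'$. Apply Lemma 2(c).

(b) In an edge-disjoint family of open chords, at most four use an end of $\gamma$. Each other chord that is not tame starts with its own side edge $\vec f$, and it is bad or has $k\ge K$. By Lemmas 3(a) and 4, such an open path starts with $\vec f$ with probability at most $4a(\vec f)$.

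Taking expectations, the tame chords with interior ends have total weight at least $B-4-4K=2$. Now apply (a). ∎

A walk is *clean* if it is a path with $\mu\le B$ and $b\le\eta$. Let $\mathcal S(\vec e)$ consist of the walks starting with $\vec e$ that have $k<K$ and are not clean, although all their proper prefixes are clean. This family is finite and prefix-free.

A *lasso* is a path followed by one edge that returns to an earlier node of the path. It consists of a *stick*, possibly empty, and a cycle.

**Lemma 7.** $\sum_{\vec e}\alpha(\vec e)\,t(\mathcal S(\vec e))\le C_R\Lambda$.

*Proof.* Let $\mathcal L(\vec e)$ be the set of lassos starting with $\vec e$ whose cycle is good and whose stick has $k<K$. By (C1) and (C2), a member of $\mathcal S(\vec e)$ that repeats a node belongs to $\mathcal L(\vec e)$.

Let $\mathcal S'$ be the family of the other members. Each $\gamma\in\mathcal S'$ is a path with $\mu\le B+2$, and it has $b>\eta$ or $\mu>B$. By Lemma 6, its chords $\sigma$ with $\lambda_\sigma$ good have total weight at least $\eta/2$.

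For each such chord, follow $\gamma$ to the later end of $\sigma$ and return along $\sigma$. This gives distinct lassos $\rho\in\mathcal L(\vec e)$ with $\pi(\sigma)=\pi(\rho)/\pi(\gamma\wedge\rho)$. With the weights of Lemma 3(b),
$$\frac\eta2\,t(\mathcal S')\le\sum_{\rho\in\mathcal L(\vec e)}\pi(\rho)\sum_{\gamma\in\mathcal S'}f(\gamma)\frac{\pi(\gamma)}{\pi(\gamma\wedge\rho)}\le2\sum_{\rho\in\mathcal L(\vec e)}\pi(\rho).$$
Thus $t(\mathcal S(\vec e))\le(1+4/\eta)\sum_{\rho\in\mathcal L(\vec e)}\pi(\rho)$.

Now fix a good cycle $\lambda$, a direction on it, and the node $z$ where the stick meets it. We sum $\alpha(\vec e)\pi(\text{stick})$ over the possible sticks. The empty stick contributes at most $s_z$. The other sticks, read backwards, contribute at most $e^K(K+1)s_z$ by (6). Since $\sum_zs_z=k(\lambda)\le2K+2$, the lemma follows. ∎

### A.5 Upper Bound on the Cycle Rank

**Lemma 8.** *In a finite 3-regular graph with no cycle of length at most 25, every node $v$ is the start of three edge-disjoint lassos.*

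*Proof.* For $i=1,2,3$, let $F_i$ consist of the $i$th neighbor $v_i$ of $v$ and the two other neighbors of $v_i$. We choose the lassos in three rounds.

A lasso of *type $i$* starts with the edge $vv_i$. It is *admissible* if type $i$ is unused and, after its start, it avoids $v$, the sets $F_j$ with $j\ne i$, and all previously chosen lassos. In each round we choose a shortest admissible lasso, over all types. We must show that one exists.

Suppose not, and fix an unused type $i$. Delete $O=\{v\}\cup\bigcup_{j\ne i}F_j$ and the chosen lassos, of which there are at most two. The component containing $F_i$ is then a tree. Root it at $v_i$.

If some subtree hanging below $F_i$ has at least three nodes, let $Q$ be a minimal rooted subtree of it with at least three nodes. Then $|Q|\le5$ and $Q\cap F_i=\emptyset$. Otherwise let $Q$ be the whole component, so that $F_i\subseteq Q$ and $|Q|\le11$.

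In both cases at least four edges go from $Q$ to deleted nodes. At most one goes to $O$, since two would create a cycle of length at most 16. So two of them go to nodes $x,x'\notin O$ of the same chosen lasso $L$. These nodes are distinct, because each has degree at least two in $L$.

We first make an observation. There is no path of at most six edges that joins two nodes of $L-v$, is otherwise disjoint from $L$, and uses only nodes that were allowed for $L$ in its round. Suppose that there were one. Its ends and the junction of $L$ cut the cycle of $L$ into at most three arcs, one of which has at least nine edges. Adding the path and deleting that arc leaves a connected graph with a cycle. This contains a shorter admissible lasso, a contradiction.

The observation rules out the first case for $Q$. It also shows that $L$ is an induced subgraph. Hence, if $L$ has type $j$, its nodes in $F_j$ are within distance 2 of $v$ along $L$.

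In the second case, the girth forces $x$ and $x'$ to have distance at least 14 from $v$ along $L$. Remove the nodes of $L$ at smaller distance. This removes at least 14 edges and leaves a connected graph that avoids $F_j$. Now add $vv_i$, the tree $Q$, and its edges to $x$ and $x'$, at most 13 edges in all.

The result contains a lasso of type $i$ that is shorter than $L$ and was admissible when $L$ was chosen. This is again a contradiction. ∎

**Lemma 9.** $\Psi\le C_R(\Lambda+T)$.

*Proof.* Let $n_1$ be the number of open cycles with $\nu\le100$. Let $n_2$ be the number of nodes that start three edge-disjoint open lassos. We first show that, for every $\omega$,
$$\operatorname{cyc}(\omega)\le100\,n_1+2\,n_2.\tag{7}$$

Write $d=\operatorname{cyc}(\omega)$. A *branch node* of a graph is a node of degree 3 in its 2-core. The graph $\omega$ has at most $2d$ branch nodes.

While the current graph has a cycle with at most 25 current branch nodes, delete the edges of that cycle. Each deletion lowers the cycle rank by at most 25, and the deleted cycles are node-disjoint. The ends of an open chord of an open cycle are branch nodes of $\omega$. So the values of $\nu$ on the deleted cycles add up to at most $d$.

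If at least $d/50$ cycles are deleted, it follows that $n_1\ge d/100$. Otherwise the remaining graph has cycle rank at least $d/2$. Suppressing the nodes of degree 2 in its 2-core gives a 3-regular graph of girth at least 26, with at least $d/2$ nodes. Lemma 8 then gives $n_2\ge d/2$. This proves (7).

Every lasso is bad. So the BK inequality and Lemma 3(a) give $\mathbb En_2\le T$. It remains to bound
$$\mathbb En_1=\sum_\lambda\pi(\lambda)\,\mathbb P(\nu(\lambda)\le100).$$
We split the sum into three parts.

*Cycles with $k(\lambda)\ge K$.* From any node $v$ of such a cycle, the two directions contain edge-disjoint paths with $k\ge4$. Suppose that they start with edges $j$ and $l$ at $v$. By BK and Lemmas 3(a) and 4, two such open paths exist with probability at most $9a_ja_l$.

By (C1) and Lemma 2(a), at most $2^{707}$ cycles counted by $n_1$ use these two edges. Count each cycle at each of its nodes with weight $s_v/K$. These weights add up to at least 1. So this part is at most $27\cdot2^{707}\,T/K$.

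*Cycles with $k(\lambda)<K$ and $\mu(\lambda)\le B$.* These are good, and they contribute at most $\Lambda$.

*Cycles with $k(\lambda)<K$ and $\mu(\lambda)>B$.* By (C2), $\lambda$ has a subpath $\gamma$ with $B<\mu(\gamma)\le B+2$. Multiply the term of $\lambda$ by the total weight of the chords $\sigma$ in Lemma 6(b), which is at least 1.

For each such $\sigma$, let $\tau$ be the path left when the arc of $\gamma$ between the ends of $\sigma$ is removed from $\lambda$. Then:

- $\tau$ is a link of the good cycle $\lambda_\sigma$;
- $\pi(\lambda)\pi(\sigma)=\pi(\lambda_\sigma)\pi(\tau)$;
- $\nu(\tau)\le\nu(\lambda)+1$;
- the pair $(\lambda_\sigma,\tau)$ determines $(\lambda,\sigma)$ up to two choices.

So this part is at most
$$2\sum_{\lambda'\text{ good}}\pi(\lambda')\sum_{\tau\text{ link of }\lambda'}\pi(\tau)\,\mathbb P(\nu(\tau)\le101).$$
By Lemma 2(b) and (C3), this is at most $C_R\Lambda$. ∎

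### A.6 The Tree-Like Case

In this section we assume that
$$T>0\quad\text{and}\quad\epsilon_1:=\frac1{3T}\sum_{\vec e}\alpha(\vec e)\,t(\mathcal S(\vec e))\le\frac1{200R}.\tag{8}$$

At each node, fix an outgoing edge of value $a_1$ and call it *major* there. The other two edges are *minor* there.

**Side information.** Form $\mathcal G^+$ by adding a node $g$ and, for each $v$, an edge $vg$ with $\pi_{vg}=h_v:=a_2a_3/R$.

**Lemma 10.** $D(\mathcal G^+)-D(\mathcal G)\le6T/R$.

*Proof.* For a directed edge $\vec e$ of $\mathcal G$, let $\vartheta_l(\vec e)$ be the probability that an open path of at most $l$ edges starts with $\vec e$ and ends at $g$. Let $v$ be the head of $\vec e$, and let $\vec f,\vec f'$ extend $\vec e$ in $\mathcal G$. The Harris inequality gives
$$\vartheta_{l+1}(\vec e)\le\pi_e\big[1-(1-h_v)(1-\vartheta_l(\vec f))(1-\vartheta_l(\vec f'))\big].$$

We show by induction that $\vartheta_l\le2a$, starting from $\vartheta_1=0$. If $a(\vec f)$ or $a(\vec f')$ is at least $1/2$, then (3) gives $2a(\vec e)\ge\pi_e$. Otherwise the bracket is at most
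$$h_v+2a(\vec f)+2a(\vec f')-4a(\vec f)a(\vec f').$$
Since $h_v\le a(\vec f)a(\vec f')$, inequality (3) applies again.

So $v$ is joined to $g$ without using $vg$ with probability at most $6a_1$. Add the new edges one at a time and apply (1). ∎

**Held-out edges.** Give a minor edge at $v$ one eighth of the value of the other minor edge at $v$. Give the major edge zero. Let $\kappa_e$ be the larger of the two numbers that $e$ receives from its ends.

When a path passes through $z$, the numbers given at $z$ to its two edges add up to at most $s_z/4$. If it enters $z$ by the major edge, it leaves by an edge with $\kappa_e\ge s_z/8$.

Let $\mathcal F$ be the set of directed clean paths with $k\le K_1$ whose first and last edges are major at the respective end nodes. For $\gamma\in\mathcal F$ from $x$ to $y$, let $\hat\gamma$ be the cycle obtained by adding $xg$ and $yg$. Put
$$w(\gamma)=h_x\,\pi(\gamma)\,r(\gamma)\,h_y,\qquad\kappa(\gamma)=\sum_{e\in\gamma}\kappa_e\le\frac{K_1}4,\qquad m=\sum_{\gamma\in\mathcal F}w(\gamma)\kappa(\gamma).$$

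**Lemma 11.** *There is a universal constant $c_1>0$ such that $m\ge c_1T$.*

*Proof.* A *turn* is a node together with an ordering of its edges as (in, out, side). Choose a turn $z_0$ with probability $a_1a_2a_3/(6T)$, and start the walker on its out-edge. The forks that the walker meets define turns $z_1,z_2,\dots$. Write $\mathbb Q$ for this law.

By (4), the probability of given turns $z_0,z_1$ and a given connecting walk $\gamma$, with first edge $\vec e$, is
$$\frac1{12T}\,\alpha(\vec e)\,\pi(\gamma)\prod(1-s_z)\;\beta(\gamma).\tag{9}$$
This is invariant under reversal. Hence $\mathbb Q(z_1=z)\le\mathbb Q(z_0=z)$ for every turn $z$. By the Markov property, the law of the run from $z_i$ onwards, on the event that $z_i$ exists, is dominated by the law of the run from $z_0$.

Let $\mathcal A$ be the event that the following three statements hold.

1. The turns $z_1,\dots,z_R$ exist.
2. The walk from $z_0$ to $z_R$ has $k\le K_1$.
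3. For each $i<R$, the walk from $z_i$ has no prefix in $\mathcal S(\cdot)$.

If the walker meets no fork, its tree has no fork but has a present minimal bad walk. That walk has $k\ge K$ or has a prefix in $\mathcal S(\cdot)$. By Lemma 4, statement 1 therefore fails with probability at most $R(24/K+\epsilon_1)\le0.01$.

By (5), the expected total side value up to the $R$th fork is at most $2R$. So statement 2 fails with probability at most $0.01$. Statement 3 fails with probability at most $R\epsilon_1\le0.005$.

Thus $\mathbb Q(\mathcal A)\ge0.975$. On $\mathcal A$, the segment between any two of these turns is clean and has $k\le K_1$.

Call $i<R$ a *valley* if the in-edge of $z_i$ and the out-edge of $z_{i+1}$ are major at their turns. With probability at least $0.99-\frac23$, the turn $z_1$ exists and the walk from $z_0$ to $z_1$ is minor at both ends. By (9), given this walk, the in-edge of $z_0$ and the out-edge of $z_1$ are independent fair choices. So 0 is a valley with probability at least $0.08$.

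The law of $(z_i,z_{i+1})$ is dominated by that of $(z_0,z_1)$ and has mass at least $0.99$. So every $i<R$ is a valley with probability at least $0.07$.

Let $N$ be the number of valleys on $\mathcal A$, and let $N=0$ off $\mathcal A$. Then $\mathbb EN\ge R/25$. By convexity,
$$\mathbb E\binom N3\ge\frac{(R/25-2)^3}6\ge\frac{(R/50)^3}6 .$$

Two consecutive indices cannot both be valleys. So, on $\mathcal A$, any valleys $i<j<l$ give a segment from $z_{i+1}$ to $z_l$ that belongs to $\mathcal F$. This segment has an interior fork $z_j$ that is entered by its major edge.

By (4) and (5), the probability that the run begins with a given $\gamma\in\mathcal F$, with forks at its end and at a given interior node $z$, is at most
$$\frac{\alpha(\vec e)\,\pi(\gamma)\,r(\gamma)\,\beta(\gamma)\,s_z}{3T}=\frac{R^2\,w(\gamma)\,s_z}{3T}.$$
The values $s_z$ at nodes entered by the major edge add up to at most $8\kappa(\gamma)$. There are at most $R$ starting indices. Domination therefore gives $\mathbb E\binom N3\le8R^3m/(3T)$. Comparing the two bounds, the factor $R^3$ cancels. ∎

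**Lemma 12.** *The graph $\mathcal G^+$ has a witness of size $m$ with constants $(M,C_R)$, where $M$ is universal.*

*Proof.* Let the random set $A$ contain each edge $e$ of $\mathcal G$ independently with probability $\kappa_e$. Define
$$Y_e=\sum_{\gamma\in\mathcal F:\,e\in\gamma}\frac{r(\gamma)\,\mathbf 1[A\cap\gamma=\{e\}]}{\prod_{f\in\gamma\setminus e}(1-\kappa_f)}\;\zeta_{\hat\gamma},\qquad Y=\sum_eY_e,\qquad W=\sum_eY_e^2 .$$
Under the uniform law, condition on $A$ and on the observations outside $A$. The variables $Y_e$ then have fixed magnitudes and independent uniform signs. This gives the exponential condition. By (2), $\mathbb E_PY=m$.

For $\gamma,\gamma'\in\mathcal F$, put
$$u(\gamma,\gamma')=\frac{\pi(\hat\gamma'\setminus\hat\gamma)\,r(\gamma')}{\prod_{f\in\gamma\cap\gamma'}(1-\kappa_f)} .$$
Terms belonging to node-disjoint paths are independent, and all terms have nonnegative means. Expanding with (2) gives
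$$\mathbb E_PW\le\sum_\gamma w(\gamma)\sum_{e\in\gamma}\kappa_e\sum_{\gamma'\ni e}u(\gamma,\gamma'),$$
$$\operatorname{Var}_PY\le\mathbb E_PW+\frac{K_1}4\sum_\gamma w(\gamma)\kappa(\gamma)\sum_{\gamma'\text{ meets }\gamma}u(\gamma,\gamma').$$

We bound the two innermost sums for fixed $\gamma$. Distribute the denominator of $u$ over the interior nodes of $\gamma'$ that lie on $\gamma$. The end nodes of $\gamma'$ contribute nothing, since its edges are major there. An interior node of $\gamma'$ with side value $s$ then contributes:

- a factor at most $(1-s/2)/(1-s/4)\le1-s/4$, if it lies on $\gamma$;
- a factor $1-s/2$ otherwise.

Cut $\gamma'$ at its first and last nodes on $\gamma$. This leaves a middle part and two tails, which may be empty. We include with each tail its edge to $g$.

*Tails.* A nonempty tail $\tau$ ends with a major edge, so its edge to $g$ has weight $\beta(\tau)/R$. By (6), the tails that leave $\gamma$ by $\vec f$ have total weight at most
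$$\frac{(K_1+1)\,a(\vec f)}R\le201\,a(\vec f).$$
An empty tail has weight $h_z\le s_z$ at an interior node $z$ of $\gamma$, and weight 1 at an end node.

So the tails at an interior node $z$ weigh at most $202s_z$ in total, and those at an end node weigh at most $403$. The sum over all nodes of $\gamma$ is at most $S$.

*Middle part.* It consists of edges of $\gamma$ and tame chords of $\gamma$. By parity of degrees, it is determined by its two ends and its set of chords. The sets of chords have total weight at most $e^{b(\gamma)}\le e^\eta$. Hence
$$\sum_{\gamma'\text{ meets }\gamma}u(\gamma,\gamma')\le e^\eta S^2 ,$$
and the paths $\gamma'$ with at least one chord contribute at most $(e^\eta-1)S^2\le1$.

Finally, suppose that $\gamma'$ contains $e$ and has no chord. Its middle part is a subpath of $\gamma$ through $e$, in one of two directions. Let $s_1,s_2,\dots$ be the side values met when moving along $\gamma$ away from $e$. Each side of $e$ contributes at most
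$$403+202\sum_js_j\prod_{i<j}(1-s_i/4)\le403+808=1211 .$$
So $\sum_{\gamma'\ni e}u(\gamma,\gamma')\le M:=1+2\cdot1211^2$. This gives both moment bounds. ∎

### A.7 Proof of Theorems 1 and 2

Let $R\ge\max\{100,\,24M/c_1\}$, where $c_1$ and $M$ are the universal constants of Lemmas 11 and 12. There are two cases.

**Case 1: condition (8) fails.** Lemma 7 gives $T\le C_R\Lambda$, so Lemma 9 gives $\Psi\le C_R\Lambda$. By Lemmas 1 and 5,
$$D\ge\Lambda/C_R\ge\Psi/C_R .$$

**Case 2: condition (8) holds.** Lemmas 1 and 5 still give $\Lambda\le C_RD$. By Lemmas 1, 10, 11 and 12,
$$D(\mathcal G)\ge\frac{c_1T}{2M}-\frac{6T}R\ge\frac{c_1T}{4M}.$$
So Lemma 9 again gives $\Psi\le C_RD$.

Since $R$ can be a universal constant, this proves Theorem 1.

For Theorem 2, the bound under $U$ is Markov's inequality applied to $Z$. For the bound under $P$, fix $\varepsilon\in(0,1)$ and also require $R\ge384M/(c_1\varepsilon^2)$.

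Suppose first that (8) fails or that $\Lambda\ge T$. Then $\Psi\le C_R\Lambda$. Lemmas 1 and 5 show that $\log Z\ge\varepsilon\Psi/C_R$ with probability at least $1-2\varepsilon$, once $\Psi$ is large enough in terms of $\varepsilon$.

In the remaining case, (8) holds and $\Psi\le C_RT$. Let $Z^+$ be the likelihood ratio on $\mathcal G^+$. By Lemmas 1, 11 and 12, for large $T$,
$$\log Z^+\ge\frac{\varepsilon c_1T}{16M}$$
with probability at least $1-2\varepsilon$.

Put $V=\log Z^+-\log Z$. Lemma 10 gives $\mathbb E_PV\le6T/R$. Also $\mathbb E_Pe^{-V}\le1$, so the negative part of $V$ has mean at most 1. By Markov's inequality, for $T\ge R$,
$$P\Big(V>\frac{\varepsilon c_1T}{32M}\Big)\le\frac{32M\,(6T/R+1)}{\varepsilon c_1T}\le\varepsilon .$$
Hence $\log Z\ge\varepsilon c_1T/(32M)\ge\varepsilon\Psi/C_R$ with probability at least $1-3\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/3$ proves Theorem 2. ∎
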